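\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{asm}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\test}{\mathsf{t}}

\title{Recoverability Threshold and Minimax Rates for\\ Dynamic Structure Estimation from Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a hidden trajectory in $\R^d$ that is $\mu$-nearly periodic of unknown length $L\le P$ and is observed through linear bandit feedback with $R$-sub-Gaussian noise. The task, introduced by Ohnishi, Ishikawa, Kuroki and Ikeda, is to find a divisor of $L$ that is a nearly period with tolerance $\tau$. We remove their smallness assumption on $\mu$ and show that the infimum of the attainable tolerances is exactly $(\omega_*+2)\mu$ in every dimension, where $\omega_*$ is the largest number of distinct prime factors of an integer up to $P$. For $\tau$ at least twice this threshold, the minimax sample complexity is
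\[
P+P^2\mu/\tau+PdR^2/\tau^2+P^{4/3}(R/\tau)^{2/3}
\]
up to logarithmic factors. Without adaptive arm selection the last term gains a factor $d^{1/3}$, so adaptivity can save a factor $P^{1/3}$. For linear systems, we recover the sufficiently excited unit-modulus eigenvalues exactly, from a number of samples that is nearly linear in $d$ and $L$ and independent of the condition number.
\end{abstract}

\section{Introduction}
Periods and unit-modulus eigenvalues describe the long-run behavior of a dynamical system, and they often have to be inferred from one noisy scalar measurement per time step. Ohnishi, Ishikawa, Kuroki and Ikeda \cite{OIKI} formalized this problem for nearly periodic systems. They proved sample complexity bounds using exponential sums and left optimality open. This paper answers two questions: \emph{how accurately can a nearly period be recovered at all, and how many samples does this take?}

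\medskip\noindent\textbf{Dynamic structure in bandit feedback.}
A state $\theta_t\in\R^d$ evolves deterministically by $\theta_{t+1}=f(\theta_t)$. At time $t=1,2,\dots$ the learner selects an arm $x_t$ and receives
\[
r_t=\ip{x_t,\theta_t}+\eta_t .
\]
Any two states whose times are congruent modulo an unknown $L\le P$ are within distance $\mu$. (Our $P$ is $L_{\max}$ in \cite{OIKI}.)

Let $B$ bound the norms of the states and let $\delta$ be the failure probability. The period theorem of \cite[Theorem 5.3]{OIKI} assumes $\mu<\rho/(6\sqrt d P)$. It returns a divisor of $L$ that is a nearly period with tolerance $\rho+2\sqrt d\mu$, and its total number of samples is of order at least
\begin{equation}\label{eq:old}
\frac{d^2P^2R^2\log(dP/\delta)}{\rho^2}+\frac{d^{3/2}P^3B}{\rho}.
\end{equation}
For linear $f$ and known $L$, the eigenvalue theorem \cite[Theorem 5.8]{OIKI} uses more than $2d^2N$ samples, where $N\ge16L^2$. Its error is $O(N^{-1/2})$ with an instance-dependent constant.

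\medskip\noindent\textbf{Brief overview of the filters used in this work.}
A candidate length $q$ can be tested by comparing rewards whose times differ by a multiple of $q$. If the true length is $p$, each comparison is an edge between two phases in $\Z/p\Z$, and a path of such edges compares distant phases. We average over random paths. The length of the path controls the effect of $\mu$, and the spread of the path controls the noise. Only differences of rewards occur, so $B$ drops out.

\medskip\noindent\textbf{Our contributions.}
First, we determine the exact recoverability threshold $(\omega_*+2)\mu$, with no restriction on $\mu$ (Theorem \ref{thm:threshold}). Second, we determine the adaptive and the non-adaptive minimax sample complexities up to logarithmic factors, and show that they differ polynomially (Theorem \ref{thm:minimax}). In the setting of \cite{OIKI}, this divides the first term of \eqref{eq:old} by $dP$ and removes all dependence on $B$. Third, we replace the approximate eigenvalue guarantee by exact recovery with an explicit sample bound, which is optimal up to one logarithm in high dimension (Theorem \ref{thm:eigen}).

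\medskip\noindent\textbf{Summary of technical contributions and challenges.}
\begin{itemize}
\item Many candidate lengths may fit the data, and errors accumulate on passing to their greatest common divisor. We combine the candidates in a random order. The noise then does not accumulate, and the bias accumulates with the optimal constant.
\item The states vary between repetitions, which can cost a factor $\sqrt d$ with coordinate arms. Independent random arms remove this factor.
\item The budget can be far too small to learn the direction in which a single phase deviates. We show that a wrong candidate can survive only if the deviation is shared by many phases. This yields a better arm, and the argument can be iterated.
\end{itemize}

\noindent\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$ and $\Z_p=\Z/p\Z$. The order of $q$ in $\Z_p$ is $p/\gcd(p,q)$. Norms are Euclidean, and $\be_i$ are the coordinate vectors. The number of distinct prime factors of $n$ is $\omega(n)$, and
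\[
\omega_*:=\max_{n\le P}\omega(n)=(1+o(1))\frac{\log P}{\log\log P},\qquad \Lambda:=\log\frac{2P}{\delta}.
\]
Throughout, $P\ge2$, $0<\delta\le1/8$ and $\gcd\emptyset:=1$. For weights $w$ and a sequence $y$, put $w[y]:=\sum_tw_ty_t$. The letters $c,C$ in bounds denote positive absolute constants.

\section{Motivations}
\subsection{Theoretical motivation}
Exact periods are closed under greatest common divisors, but nearly periods are not. Let $L$ be squarefree, and let $y_t$ be $\mu$ times the number of prime factors of $L$ that divide $t$. For every prime $\pi\mid L$, this sequence is $\mu$-nearly periodic of length $L/\pi$. The only common divisor of these lengths is $1$, yet $y$ varies by $\omega(L)\mu$. Some tolerance is therefore lost for arithmetic reasons, whatever the sample size. We show that a variant of this example is the worst case.

\subsection{Practical motivation}
In the single-pixel camera scenario of \cite{OIKI}, $d$ is the number of pixels and an arm is a mask. The condition $\mu<\rho/(6\sqrt dP)$ then demands almost exact repetition, and \eqref{eq:old} grows with the brightness of a static background. It is useful to know that neither restriction is necessary, and whether choosing the masks online helps.

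\section{Related work}
The closest work is \cite{OIKI}, from which we take the model and the notion of an aliquot nearly period. Chen, Wang and Wang \cite{CWW} identify exact periods in multi-armed bandits from a periodogram, with a number of samples per arm that is at least quadratic in the period. Jayraj, Goyal and Goyal \cite{JGG} study regret for one or two unknown oscillators. We are not aware of an earlier improvement of \eqref{eq:old}, or of lower bounds, for nearly periodic vector sequences.

Without noise, identifiability of an exact period is governed by the theorem of Fine and Wilf \cite{FW}; see Tenneti and Vaidyanathan \cite{TV} for the resulting minimum data length. Our filters are a quantitative version of the proofs of that theorem by graph connectivity (cf.\ \cite{Rankin}). Building a flow of small energy from random paths is a standard method for electrical networks \cite{LP}, and averaging increments over a random order is Shapley's device \cite{Shapley}. The exponent $4/3$ is the one suggested by the classical $T^{-3/2}$ accuracy of frequency estimation \cite{RB}, since $1/P$ and $1/(P-1)$ differ by about $P^{-2}$. Our focus is on the roles of $\mu$, the dimension and adaptivity.

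Maiti, Xu and Jamieson \cite{MXJ} estimate the norm of a fixed reward vector by squaring average rewards along random arms, and our non-adaptive statistics have the same form. They also prove a polynomial adaptivity gap for best arm identification on a union of balls. Our gap occurs on a single ball and comes from the time structure.

\section{Problem definition}
\subsection{Nearly periodic sequence}
\begin{definition}[Oscillation]
For a finite or infinite sequence $y$, let
\[
\osc_\ell(y):=\sup\{\|y_s-y_t\|:s\equiv t \pmod \ell\}.
\]
We call $y$ \emph{$\mu$-nearly periodic of length $L$} if $\osc_L(y)\le\mu$.
\end{definition}
\begin{definition}[Acceptable answer]
Given $(\theta_t)$, $L$ and $\tau>0$, a positive integer $\ell$ is \emph{acceptable} if $\ell\mid L$ and $\osc_\ell(\theta)\le\tau$.
\end{definition}
Apart from the use of non-strict inequalities, a $(\rho,\lambda)$-aliquot nearly period in the sense of \cite{OIKI} is an acceptable answer for $\tau=\rho+2\lambda\mu$.

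\subsection{Problem setting}
The assumptions are those of \cite{OIKI}, with time counted from the start of the nearly periodic behavior.
\begin{asm}[Arms]\label{asm:arms}
Every unit vector is an arm.
\end{asm}
\begin{asm}[Noise]\label{asm:noise}
For all $\lambda\in\R$, $\Exp[e^{\lambda\eta_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2R^2/2}$. Here $\mathcal F_{t-1}$ contains the past, the arm $x_t$, and the learner's random draws so far. Each new draw uses randomness independent of the past.
\end{asm}
\begin{asm}[Dynamics]\label{asm:dyn}
$\osc_L(\theta)\le\mu$ for some $L\le P$. The learner knows $P$, $\mu$ and $R$.
\end{asm}
An algorithm with a fixed budget of $T$ samples is \emph{$(\tau,\delta)$-correct} if, for every trajectory and every $L$ satisfying Assumption \ref{asm:dyn}, its output is acceptable with probability at least $1-\delta$. It is \emph{non-adaptive} if its arms, possibly random, are chosen without looking at the rewards.

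As noted in \cite{OIKI}, lower bounds require bounded arms. Ours are proved in the \emph{Gaussian model}, where the arms are the vectors of the unit ball and the noise is i.i.d.\ $N(0,R^2)$ with $R>0$.

\section{Algorithms and theory}
We first find the attainable tolerances, then the sample complexity, and then turn to eigenvalues. Each algorithm runs in time polynomial in $d$ and its number of samples.

\subsection{Period estimation}
Fix an integer $K\ge1$. A \emph{window} is a set of $2KP$ consecutive times. For $p\in[P]$ put $H=\lfloor KP/p\rfloor\ge K$. For $c\in\Z_p$, let $I_c$ consist of the first $H$ times of the window that are congruent to $c$ modulo $p$. Let $\bar y(c)$ be the average of $y$ over $I_c$.

\begin{definition}[Random path filter]
Let $p,q\in[P]$, let $j\ge1$ be smaller than the order of $q$ in $\Z_p$, and let $X\in\Z_p$ have law $\xi$. Independently draw a uniform residue modulo $K$. The \emph{stops} are $0$, $j$, and the integers between them that have this residue. A \emph{step} is a pair $i<i'$ of consecutive stops. The filter with parameters $(p,q,j,\xi)$ is the weight vector $w$ given by
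\[
w[y]=\Exp\sum_{\text{steps }(i,i')}\ \frac1H\sum_{t\in I_{X+iq}}\bigl(y_t-y_{t+(i'-i)q}\bigr).
\]
\end{definition}
Since $i'-i\le K$, all these times lie in the window.

\begin{lemma}\label{lem:filter}
The filter has the following properties.
\begin{enumerate}
\item If $\osc_q(y)\le\mu$, then $\|w[y]\|\le(1+j/K)\mu$.
\item If $\osc_p(y)\le\mu$, then $\|w[y]-\Exp[\bar y(X)-\bar y(X+jq)]\|\le2j\mu/K$.
\item $\|w\|\le s(\xi,j):=4\|\xi\|K^{-1/2}+2\sqrt j\,K^{-3/2}$, where $\|\xi\|^2=\sum_c\xi(c)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, each step contributes at most $\mu$, and the expected number of steps is $1+(j-1)/K$.

For the second, $I_c+gq$ and $I_{c+gq}$ are runs of $H$ consecutive terms of one class modulo $p$. They are offset by at most
\[
\lceil gq/p\rceil\le g\lceil P/p\rceil\le2g\lfloor P/p\rfloor\le2gH/K
\]
terms, so the averages of $y$ over them differ by at most $2g\mu/K$. Hence the step $(i,i')$ contributes $\bar y(X+iq)-\bar y(X+i'q)$, up to an error $2(i'-i)\mu/K$. Summing over the steps proves the claim.

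For the third, let $\nu(c)$ be the probability that $c=X+iq$ for some stop $i$. By the condition on $j$, no class is visited twice. A time $t$ in a visited class thus receives each of the weights $1/H$ and $-1/H$ at most once, and other times receive none. So $|w_t|\le\nu(t\bmod p)/H$. A class meets the window in at most $2H+2\le4H$ times, which gives $\|w\|^2\le4\|\nu\|^2/K$. Finally, $\nu$ is the convolution of $\xi$ with $\mathbf 1_{\{0\}}+\mathbf 1_{\{jq\}}+K^{-1}\sum_{0<i<j}\mathbf 1_{\{iq\}}$. Therefore $\|\nu\|\le2\|\xi\|+\sqrt j/K$.
\end{proof}

To pass from several candidates to their greatest common divisor, we split a shift into parts handled by single candidates.

\begin{lemma}\label{lem:split}
Let $L\in Q\subset[P]$, $\ell=\gcd Q$ and $0\ne z\in\ell\Z_L$. Then $z=v_1+\dots+v_k$, where the $v_i$ are nonzero, have pairwise coprime orders, and satisfy $v_i\in q_i\Z_L$ with $q_i\in Q$. Writing $N_i$ for the order of $q_i$ in $\Z_L$, one can ensure
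\[
k\le\omega(L),\qquad\sum_iN_i\le L,\qquad\sum_i\sqrt{N_i}\le\sqrt{2L}.
\]
\end{lemma}
\begin{proof}
By the Chinese remainder theorem, $z=\sum_{\pi\mid L}z_\pi$, where $\pi$ runs over primes and $z_\pi\in\ell\Z_L$ has order a power of $\pi$. We have $z_\pi\in q\Z_L$ whenever $q$ and $\ell$ have the same $\pi$-adic valuation, and some $q\in Q$ has this property.

Choose $q^*\in Q$ minimizing $g=\gcd(q^*,L)$. The components with $\pi\nmid g$ lie in $q^*\Z_L$, and we merge them into one summand. Keep the other components as separate summands, and discard zeros. Then $k\le\omega(L)$. Also $k\le1+\omega(g)$, so $g\ge k!$. The choice of $q^*$ gives $N_i\le L/g\le L/k!$. The bounds follow from $k\le k!$ and $k^2\le2\,k!$.
\end{proof}

\begin{definition}[Test]
A \emph{test of $q\in[P]$} is a tuple $\test=(p,a,V,v,q)$. Here $p\in[P]$, $a\in\Z_p$, $V\subset\Z_p\setminus\{0\}$ is a set of elements with pairwise coprime orders, and $v\in V\cap q\Z_p$. Its filter has parameters $(p,q,j,\xi)$, where $j$ is the least positive integer with $jq=v$ in $\Z_p$, and $\xi$ is the law of
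\[
X_v=a+(\text{sum of the elements preceding $v$ in a uniformly random ordering of }V).
\]
\end{definition}

\begin{lemma}\label{lem:order}
There are at most $P^6$ tests, and each has $\|\xi\|\le2/|V|$. For every function $F$ on $\Z_p$,
\[
\sum_{v\in V}\Exp[F(X_v)-F(X_v+v)]=F(a)-F\Bigl(a+\sum_{v\in V}v\Bigr).
\]
\end{lemma}
\begin{proof}
The set $V$ is determined by its sum and by a partition of the primes dividing the order of that sum. There are at most $\omega(p)!\le p$ such partitions, which gives the count. Let $k=|V|$. Distinct subsets of $V$ have distinct sums. A given subset of $V\setminus\{v\}$ of size $i$ is the set of predecessors of $v$ with probability $1/(k\binom{k-1}{i})$. Hence $\|\xi\|^2=k^{-2}\sum_{i}\binom{k-1}{i}^{-1}\le3/k^2$. The last sum telescopes for each ordering.
\end{proof}

\begin{algorithm}[ht]
\caption{Period estimation (non-adaptive)}\label{alg:na}
\textbf{Input}: $P,\mu,R$; $\varepsilon\in(0,1]$; integers $K,m$ \qquad \textbf{Output}: $\hat L$
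\begin{algorithmic}[1]
\State Draw $u_1,\dots,u_m$ independently and uniformly from the unit sphere.
\State For $h=1,\dots,m$, pull $u_h$ throughout the $h$th window.
\State For each test $\test$, with filter $w_h$ on the $h$th window, compute $Z(\test)=(\frac dm\sum_hw_h[r]^2)^{1/2}$.
\State Let $Q$ be the set of $q\in[P]$ all of whose tests satisfy
\[
Z(\test)\le(1+\varepsilon/3)(1+j/K)\mu+2R\sqrt d\,s(\xi,j).
\]
\State $\hat L\leftarrow\gcd Q$
\end{algorithmic}
\end{algorithm}

Our first main result identifies the recoverable information.

\begin{theorem}[Recoverability threshold]\label{thm:threshold}\leavevmode
\begin{enumerate}
\item Under Assumptions \ref{asm:arms}--\ref{asm:dyn}, let $\rho>0$ and $\varepsilon\in(0,1]$. Run Algorithm \ref{alg:na} with
\[
m=\lceil C\varepsilon^{-2}\Lambda\rceil,\qquad
K=\Bigl\lceil C\Bigl(1+\frac{P\mu}{\rho}+\frac{dR^2}{\rho^2}+\Bigl(\frac{PdR^2}{\rho^2}\Bigr)^{1/3}\Bigr)\Bigr\rceil .
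\]
It uses $2KPm$ samples, and with probability at least $1-\delta$,
\[
\hat L\mid L\qquad\text{and}\qquad\osc_{\hat L}(\theta)\le\rho+\bigl(2+(1+\varepsilon)\omega(L)\bigr)\mu .
\]
\item In the Gaussian model, every $(\tau,\delta)$-correct algorithm, whatever its budget, satisfies
\[
\tau\ge\Bigl(\omega_*+2-\Bigl\lfloor\frac{\delta\omega_*}{1-\delta}\Bigr\rfloor\Bigr)\mu .
\]
\end{enumerate}
Consequently, every $\tau>(\omega_*+2)\mu$ is attainable for every $\delta$, and no $\tau<(\omega_*+2)\mu$ is attainable when $\delta<1/(\omega_*+1)$.
\end{theorem}

\begin{remark}
In the language of \cite{OIKI}, a $(\rho,\lambda)$-aliquot nearly period can be found for all $\rho,\mu,\delta$ if and only if $\lambda\ge1+\omega_*/2$. Under their hypothesis $\mu<\rho/(6\sqrt dP)$ we have $(2+2\omega_*)\mu\le\rho/3$. Part 1, applied with $\rho/2$ and $\varepsilon=1$, then gives tolerance below $\rho$ and replaces \eqref{eq:old} by
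\[
O\Bigl(\Bigl(P+\frac{PdR^2}{\rho^2}+P^{4/3}\Bigl(\frac{dR^2}{\rho^2}\Bigr)^{1/3}\Bigr)\log\frac P\delta\Bigr).
\]
\end{remark}

\subsection{Adaptive period estimation}
The factor $d^{1/3}$ arises because long paths are tested with random arms. To remove it, we learn an arm along which the current estimate $\ell$ fails to be a nearly period. This uses two constructions.

\begin{definition}[Probe]
Fix $\ell\in[P]$ and orthonormal vectors $\bb_1,\dots,\bb_k\in\R^d$. Let $P'=\ell\lfloor P/\ell\rfloor$. A \emph{probe} first pulls $P'$ independent uniform elements of $\{\bb_1,\dots,\bb_k\}$. It then pulls the same list, cyclically shifted by an independent uniform element of $\ell\Z_{P'}$. This pairs each time $t$ in the first half with a time $t'\equiv t\pmod\ell$ in the second half, and both use the same arm $\bb_{i(t)}$.
\end{definition}
Suppose $J$ independent probes are run. If $\ell\mid p\le P$, then $p\le P'$. For $c\in\Z_p$, let $t_h(c)$ be the first time in probe $h$ that is congruent to $c$ modulo $p$. Define
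\[
\hat F_p(c)=\frac{\sqrt{dk}}{J}\sum_{h=1}^J\bigl(r_{t_h(c)}-r_{t_h(c)'}\bigr)\,\be_{i(t_h(c))}\in\R^k .
\]
\begin{definition}[Contrast]
A \emph{contrast of width $W$} is a tuple $\gamma=(p,a,b,v)$ such that $\ell\mid p\le P$, the elements $a,b\in\Z_p$ are congruent modulo $\ell$, and $v\in\ell\Z_p$ has order at least $W$. It acts on functions on $\Z_p$ by
\[
\gamma[F]=\frac1W\sum_{i=0}^{W-1}\bigl(F(a+iv)-F(b+iv)\bigr).
\]
\end{definition}
A wider contrast averages more samples, so it can be estimated in a larger subspace. This gives a better arm, which can test longer paths. If a wrong candidate passes those tests, a wider contrast must be large.

Put $\sigma^2=dR^2/\tau^2$ and $G=\lfloor\log_2P\rfloor+1$. For a large absolute constant $C_1$, set
\begin{equation}\label{eq:param}
\begin{gathered}
m=\lceil C_1\Lambda^3\rceil,\qquad J=\lceil C_1^2\Lambda^7(1+\sigma^2)\rceil,\\
K=\bigl\lceil C_1\Lambda^3\bigl(1+P\mu/\tau+\sigma^2+(PR^2/\tau^2)^{1/3}\bigr)\bigr\rceil,\\
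T=2G^2P(J+K),\qquad\beta=\log(16T^6/\delta).
\end{gathered}
\end{equation}
Algorithm \ref{alg:ad} uses at most $T$ samples.

\begin{algorithm}[ht]
\caption{Period estimation (adaptive)}\label{alg:ad}
\textbf{Input}: $P,\mu,R$; the parameters \eqref{eq:param} \qquad \textbf{Output}: $\hat L$
\begin{algorithmic}[1]
\State $Q\leftarrow[P]$
\For{each of $G$ rounds}
\State $\ell\leftarrow\gcd Q$
\For{$W=1,2,4,\dots$ with $W\le P/\ell$}
\State Set $k=\min\{d,Wm\}$, draw a uniform orthonormal system $\bb_1,\dots,\bb_k$, and run $J$ probes.
\State Find a contrast $\gamma=(p,a,b,v)$ of width $W$ maximizing $\|\gamma[\hat F_p]\|$.
\State Choose a unit vector $u\in\R^k$ with $\ip{u,\gamma[\hat F_p]}=\|\gamma[\hat F_p]\|$.
\State Pull $\sum_iu_i\bb_i$ throughout one window.
\State Delete $q$ from $Q$ if some filter on this window, with this $q$ and a point mass $\xi$, has
\[
|w[r]|>2\sqrt{k/d}\,(1+P/K)\mu+R\sqrt{2\beta}\,s(\xi,j).
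\]
\EndFor
\EndFor
\State $\hat L\leftarrow\gcd Q$
\end{algorithmic}
\end{algorithm}

Let $T_{\rm ad}$ be the least budget of a $(\tau,\delta)$-correct algorithm in the Gaussian model, and let $T_{\rm na}$ be the least budget of a non-adaptive one. Our second main result determines both.

\begin{theorem}[Minimax sample complexity]\label{thm:minimax}
Let $\tau>0$ satisfy $\tau\ge2(\omega_*+2)\mu$, and define
\[
\Phi_n:=P+\frac{P^2\mu}{\tau}+\frac{PdR^2}{\tau^2}+P^{4/3}\Bigl(\frac{nR^2}{\tau^2}\Bigr)^{1/3}.
\]
Then
\[
c\,\Phi_1\le T_{\rm ad}\le C\Lambda^9\,\Phi_1,\qquad c\,\Phi_d\le T_{\rm na}\le C\Lambda\,\Phi_d .
\]
The upper bounds hold under Assumptions \ref{asm:arms}--\ref{asm:dyn} alone. The lower bounds remain valid when $R^2$ is replaced by $R^2\log(1/\delta)$ in $\Phi_n$.
\end{theorem}

\begin{remark}
For $\mu=0$, $d=P$ and $R^2=\tau^2/d$, we have $\Phi_1=3P$ and $\Phi_d\ge P^{4/3}$. Adaptivity then saves a factor $P^{1/3}$, up to logarithms. In contrast, if $dR^2/\tau^2\ge\sqrt P+P\mu/\tau$ and $\delta\le1/P$, both complexities are $\Theta(PdR^2\log(1/\delta)/\tau^2)$, with no logarithmic gap.
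\end{remark}

\subsection{Eigenvalue estimation}
Here $L$ is known, as in the eigenvalue algorithm of \cite{OIKI}. Assumption \ref{asm:dyn} is replaced by the spectral structure used there.
\begin{asm}[Linear dynamics]\label{asm:lin}
For $t\ge0$, $\theta_t=M^t\theta_0$ and $\|\theta_t\|\le B$. Write $\theta_0=\sum_\alpha v_\alpha$, with $v_\alpha$ in the generalized eigenspace of $M$ for $\alpha$. Each $\alpha$ with $v_\alpha\neq0$ satisfies $\alpha^L=1$ or $|\alpha|\le1-\Delta$, where $\Delta\in(0,1]$.
\end{asm}
Boundedness forces $Mv_\alpha=\alpha v_\alpha$ when $\alpha^L=1$. The periodic part of the trajectory is therefore $\psi_t=\sum_{\alpha^L=1}\alpha^tv_\alpha$. The remainder obeys a bound that does not involve the conditioning of $M$.

\begin{lemma}\label{lem:transient}
Under Assumption \ref{asm:lin}, $\|\theta_t-\psi_t\|\le B\,5^d\,2^{-\Delta t/3}$ for all $t\ge0$.
\end{lemma}
\begin{proof}
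Put $y_t=\theta_t-\psi_t=M^ty_0$. Since $y_t\to0$, we have $\psi_t=\lim_j\theta_{t+jL}$, and hence $\|y_t\|\le2B$. Let $n=\lceil2/\Delta\rceil\le3/\Delta$. All $y_t$ lie in the sum of the generalized eigenspaces with $|\alpha|\le1-\Delta$. On this space, $M^n$ has a characteristic polynomial $\chi(z)=\prod_{i\le d'}(z-z_i)$ with $d'\le d$ and $|z_i|\le e^{-2}\le1/4$. Newton interpolation gives
\[
z^k\equiv\sum_{j=0}^{d'-1}D_{k,j}\prod_{i\le j}(z-z_i)\pmod{\chi}.
\]
Here $D_{k,j}$ is the sum of the $\binom kj$ monomials of degree $k-j$ in $z_1,\dots,z_{j+1}$, and is zero for $j>k$. Thus $|D_{k,j}|\le2^{-k}4^j$. The coefficients of the $j$th product have absolute sum at most $(5/4)^j$. Substituting $M^n$ for $z$ and applying the result to $y_s$, we get
\[
\|y_{s+nk}\|\le2B\,2^{-k}\sum_{j<d}5^j\le B\,5^d\,2^{-k-1}.
\]
Take $k=\lfloor t/n\rfloor\ge\Delta t/3-1$ and $s=t-nk$.
\end{proof}

After the transient has decayed, a discrete Fourier transform along random arms suffices.

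\begin{algorithm}[ht]
\caption{Eigenvalue estimation}\label{alg:eig}
\textbf{Input}: $L,B,\Delta,R,\delta$; amplitude level $a\in(0,B]$ \qquad \textbf{Output}: $\hat S$
\begin{algorithmic}[1]
\State Discard the first $\lceil(3/\Delta)\log_2(8\sqrt d\,5^dB/a)\rceil$ samples.
\State Set $m=\lceil C\log(2L/\delta)\rceil$. Let $n$ be the least positive multiple of $L$ with $n\ge256dR^2/a^2$.
\State For $h=1,\dots,m$, pull an independent uniform unit vector $u_h$ on a block $\mathcal B_h$ of $n$ consecutive times.
\State For $\alpha^L=1$, compute $Z(\alpha)=\bigl(\frac dm\sum_h|\frac1n\sum_{t\in\mathcal B_h}\alpha^{-t}r_t|^2\bigr)^{1/2}$.
\State $\hat S\leftarrow\{\alpha:\alpha^L=1,\ Z(\alpha)>a/4\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact eigenvalue recovery]\label{thm:eigen}
Under Assumptions \ref{asm:arms}, \ref{asm:noise} and \ref{asm:lin}, Algorithm \ref{alg:eig} uses at most
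\[
C\Bigl(\frac{d+\log(B/a)}{\Delta}+\Bigl(L+\frac{dR^2}{a^2}\Bigr)\log\frac{2L}{\delta}\Bigr)
\]
samples. With probability at least $1-\delta$,
\begin{equation}\label{eq:eig}
\{\alpha:|\alpha|=1,\ \|v_\alpha\|\ge a\}\subset\hat S\subset\{\alpha:|\alpha|=1,\ v_\alpha\ne0\}.
\end{equation}
Conversely, suppose $d\ge10$, $2da\le B\le e^da$ and $(L+d/\Delta)a^2/R^2\le e^d$. In the Gaussian model, any algorithm with this guarantee needs a budget of at least
\[
c\Bigl(\frac{d+\log(B/a)}{\Delta}+L+\frac{dR^2}{a^2}\log\frac1\delta\Bigr).
\]
\end{theorem}
If $a$ is at most the smallest nonzero $\|v_\alpha\|$ with $|\alpha|=1$, the three sets in \eqref{eq:eig} coincide. The $k$th powers of the elements of $\hat S$ are then exactly the $(\theta_0,k)$-distinct eigenvalues of \cite{OIKI}, for every $k$.

\section{Discussion and conclusion}
The best tolerance for an aliquot nearly period is fixed by arithmetic and does not depend on the dimension. The dimension enters only through the noise terms of the sample complexity, and adaptivity removes it from one of the two. The work is theoretical and includes no simulations. Three questions remain.

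\textbf{Logarithmic factors:} We have not optimized the factor $\Lambda^9$, and the non-adaptive bounds still differ by one logarithm in general.

\textbf{Behavior near the threshold:} As $\tau$ decreases to $(\omega_*+2)\mu$, Theorem \ref{thm:threshold} pays through both $\varepsilon$ and $\rho$. We do not know the optimal rate of this growth.

\textbf{Eigenvalues in low dimension:} The lower bound in Theorem \ref{thm:eigen} requires $d$ to be at least logarithmic in the other parameters, and it uses ill-conditioned systems. Fewer samples may suffice for small or well-conditioned systems.

\appendix
\section{Standard inequalities}
Below, $\beta>0$ and $\varepsilon\in(0,1)$ are arbitrary.

\medskip\noindent\textbf{(F1) Noise.}
Let $w$ be weights on a block of times, determined before the block begins, with $\|w\|\le s$. By Assumption \ref{asm:noise}, $w[\eta]$ is conditionally $Rs$-sub-Gaussian. So $|w[\eta]|\le Rs\sqrt{2\beta}$ except with probability $2e^{-\beta}$. For such weights $w_1,\dots,w_m$ on successive blocks,
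\[
\Pr\Bigl[\frac1m\sum_hw_h[\eta]^2>4R^2s^2\Bigr]\le(\sqrt2/e)^m\le e^{-m/2}.
\]
This follows from Markov's inequality and the bound $\Exp e^{Y^2/4}\le\sqrt2$ for $1$-sub-Gaussian $Y$, applied conditionally to each block.

\medskip\noindent\textbf{(F2) Random arms.}
If $u$ is uniform on the sphere and $\|z\|=1$, then $\sqrt d\ip{u,z}$ has variance one. It is $1$-sub-Gaussian, because it is symmetric and its even moments are at most the Gaussian ones. For independent uniform $u_1,\dots,u_m$, define a seminorm on $(\R^d)^m$ by
\[
\|z\|_U=\Bigl(\frac dm\sum_h\ip{u_h,z_h}^2\Bigr)^{1/2}.
\]
Apply Bernstein's inequality \cite[Section 2.8]{V} to the directions of the $z_h$. For fixed $z$, except with probability $2e^{-c\varepsilon^2m}$, this gives
\[
(1-\varepsilon)\min_h\|z_h\|\le\|z\|_U\le(1+\varepsilon)\max_h\|z_h\|.
\]

\noindent\textbf{(F3) Johnson--Lindenstrauss} \cite[Section 5.3]{V}.
For a uniform orthonormal system $\bb_1,\dots,\bb_k$, let $Az=\sqrt{d/k}\,(\ip{\bb_i,z})_{i\le k}$. For fixed $z$, we have $|\|Az\|-\|z\||\le\varepsilon\|z\|$ except with probability $2e^{-c\varepsilon^2k}$. If $k=d$, then $A$ is an isometry.

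\medskip\noindent\textbf{(F4) Vector Hoeffding inequality} \cite[Theorem 3.5]{Pinelis}.
Independent centered Euclidean vectors with $\|\zeta_i\|\le b_i$ satisfy $\|\sum_i\zeta_i\|\le(2\beta\sum_ib_i^2)^{1/2}$ except with probability $2e^{-\beta}$.

\medskip\noindent\textbf{(F5) Testing.}
Suppose two instances $\theta,\theta'$ of the Gaussian model have disjoint sets of correct answers, and an algorithm with budget $T$ errs with probability at most $\delta$ on each. The Bretagnolle--Huber inequality and the chain rule for relative entropy \cite[Chapters 14--15]{LS} give
\[
\frac1{2R^2}\,\Exp_\theta\sum_{t\le T}\ip{x_t,\theta_t-\theta'_t}^2\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta\ge\log2 .
\]

\section{Proof of Theorem \ref{thm:threshold}}
\subsection{Upper bound}
Let $\varepsilon'=\varepsilon/3$, and let $\bar\theta_h$ denote the class averages modulo $L$ on the $h$th window. Define the following deterministic elements of $(\R^d)^m$:
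\[
z_\test=(w_h[\theta])_h,\qquad
z'_\test=\bigl(\Exp[\bar\theta_h(X_v)-\bar\theta_h(X_v+v)]\bigr)_h,\qquad
z_{ab}=\bigl(\bar\theta_h(a)-\bar\theta_h(b)\bigr)_h .
\]
The first is defined for all tests, the second for tests with $p=L$, and the third for $a,b\in\Z_L$.

There are at most $P^6$ tests. By the choice of $m$, with probability at least $1-\delta$, the conclusion of (F2) holds with accuracy $\varepsilon'$ for all $z_\test$, $z_\test-z'_\test$ and $z_{ab}$, and (F1) gives
\begin{equation}\label{eq:Z}
\bigl|Z(\test)-\|z_\test\|_U\bigr|\le2R\sqrt d\,s(\xi,j)\qquad\text{for all tests.}
\end{equation}
We work on this event.

For a test of $q=L$, Lemma \ref{lem:filter}(1) gives $\|z_\test\|_U\le(1+\varepsilon')(1+j/K)\mu$. By \eqref{eq:Z} the test is passed. Hence $L\in Q$ and $\hat L\mid L$.

Now let $t\equiv t'\pmod{\hat L}$, with residues $a,b\in\Z_L$. If $a=b$, then $\|\theta_t-\theta_{t'}\|\le\mu$. Otherwise apply Lemma \ref{lem:split} to $b-a$, and let $V=\{v_1,\dots,v_k\}$. Each $\test_i=(L,a,V,v_i,q_i)$ is a passed test, and its parameters satisfy $j_i<N_i$. By \eqref{eq:Z} and Lemma \ref{lem:filter}(2),
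\[
\|z'_{\test_i}\|_U\le(1+\varepsilon')(1+3j_i/K)\mu+4R\sqrt d\,s(\xi_i,j_i).
\]
Lemma \ref{lem:order} gives $z_{ab}=\sum_iz'_{\test_i}$. Together with Lemma \ref{lem:split}, it also gives
\[
\sum_ij_i\le P,\qquad\sum_is(\xi_i,j_i)\le8K^{-1/2}+3\sqrt P\,K^{-3/2}.
\]
For each $h$, $\theta_t$ is within $\mu$ of $\bar\theta_h(a)$ and $\theta_{t'}$ is within $\mu$ of $\bar\theta_h(b)$. Therefore
\[
(1-\varepsilon')(\|\theta_t-\theta_{t'}\|-2\mu)\le\|z_{ab}\|_U\le\sum_i\|z'_{\test_i}\|_U .
\]
Since $(1+\varepsilon')/(1-\varepsilon')\le1+\varepsilon\le2$ and $k\le\omega(L)$, we conclude that
\[
\|\theta_t-\theta_{t'}\|\le\bigl(2+(1+\varepsilon)\omega(L)\bigr)\mu+\frac{6P\mu}{K}+48R\sqrt{\frac dK}+18R\sqrt{\frac{dP}{K^3}} .
\]
By the choice of $K$, the last three terms sum to at most $\rho$. \qed

\subsection{Lower bound}\label{app:lower}
\emph{Arbitrary sequences may serve as instances.}
Let $\osc_L(\theta)\le\mu$, and let $\epsilon>0$ be small. If $\mu=0$, perturb the $L$ repeated values by at most $\epsilon$ so that they become distinct. If $\mu>0$, multiply the sequence by $1-\epsilon$ and perturb each term by at most $\epsilon\mu/3$ so that all terms become distinct. In both cases the result is the orbit of a map and still satisfies Assumption \ref{asm:dyn}.

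The sequence $\theta$ is bounded, so these orbits converge to it uniformly as $\epsilon\to0$. The law of the output then converges in total variation. Since $L$ has finitely many divisors, for small $\epsilon$ every answer unacceptable for $\theta$ is unacceptable for the orbit. Thus correctness for orbits implies correctness for all sequences.

\emph{The instances.}
Let $T$ be the budget, and let $L_*\le P$ be the product of the first $\omega_*$ primes. Let $n(t)$ count the prime factors of $L_*$ that divide $t$. All instances equal $\mu n(t)\be_1$ for $t\le T$, so the output $\hat L$ has the same law under all of them. For $t>T$ and primes $\pi\mid L_*$, set
\[
\theta^\pi_t=\mu\bigl(n(t)-\mathbf 1[\pi\mid t]\bigr)\be_1,\qquad
\theta^*_t=\begin{cases}\mu(n(t)+1)\be_1&\text{if }L_*\mid t,\\ \mu(n(t)-1)\be_1&\text{otherwise.}\end{cases}
\]
The function $n(t)-\mathbf 1[\pi\mid t]$ has period $L_*/\pi$, so $\osc_{L_*/\pi}(\theta^\pi)\le\mu$. Correctness for $\theta^\pi$ gives $\Pr[\pi\text{ divides }\hat L]\le\delta$. Summing over $\pi$ yields $\Exp\,n(\hat L)\le\delta\omega_*$.

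Also $\osc_{L_*}(\theta^*)\le\mu$, so $\hat L$ is acceptable for $(\theta^*,L_*)$ with probability at least $1-\delta$. Some acceptable $\ell$ therefore has $n(\ell)\le\lfloor\delta\omega_*/(1-\delta)\rfloor<\omega_*$. Take two times after $T$ that are congruent to $0$ and to $\ell$ modulo $L_*$. They are congruent modulo $\ell$, so
\[
\tau\ge\osc_\ell(\theta^*)\ge(\omega_*+1)\mu-(n(\ell)-1)\mu .
\]
This proves part 2. The final statement of the theorem follows from it and from part 1 with small $\varepsilon$ and $\rho$. \qed

\section{Proof of Theorem \ref{thm:minimax}}
\subsection{Non-adaptive upper bound and a reduction}
Apply Theorem \ref{thm:threshold} with $\varepsilon=1/2$ and $\rho=\tau/4$. The resulting tolerance is at most $\tau$, so $T_{\rm ad}\le T_{\rm na}\le C\Lambda\Phi_d$.

The last term of $\Phi_d$ is $P(P\sigma^2)^{1/3}$. If $\sigma^2>P$, it is at most $P\sigma^2$. If $\sigma^2\le P$ and $\mu>\tau/(120G)$, it is at most $P^2\le120GP^2\mu/\tau$. Since $G\le2\Lambda$, in both cases $\Phi_d\le C\Lambda\Phi_1$, and Algorithm \ref{alg:na} already gives the adaptive bound. We may therefore assume
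\[
\sigma^2\le P,\qquad\mu\le\varepsilon\tau/12,\qquad\text{where now }\varepsilon:=\frac1{10G}.
\]
The budget in \eqref{eq:param} is $O(\Lambda^9\Phi_1)$, so it remains to prove that Algorithm \ref{alg:ad} is correct. In the next two subsections, $C$ does not depend on $C_1$. We have $T\le CC_1^2\Lambda^9P^2$, and hence
\begin{equation}\label{eq:beta}
\beta\le C\Lambda\log C_1 .
\end{equation}

\subsection{The good event}
A \emph{pass} is one execution of the inner loop. We regard all its random draws as made at its start, and we condition on the earlier history. Let $A$ be as in (F3), and let $\Omega=\osc_\ell(\theta)$. Define $\psi:\Z_L\to\R^d$ by $\psi(t\bmod L)=\theta_t$ for $t\in[L]$, and put $F_p(c)=J^{-1}\sum_h\theta_{t_h(c)}$. Consider three events.
\begin{itemize}
\item[(E1)] We have $|\|Az\|-\|z\||\le\varepsilon\|z\|$ and $\sqrt d\max_i|\ip{\bb_i,z}|\le\sqrt{2\beta}\|z\|$ for all $z=\theta_s-\theta_t$ with $s,t\in[T]$, and for all $z=\gamma[\psi]$ with $\gamma$ a contrast of width $W$ having $p=L$.
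\item[(E2)] $\|\gamma[\hat F_p]-A\gamma[F_p]\|\le\varepsilon\max\{\Omega,\tau\}$ for all contrasts of width $W$.
\item[(E3)] $|w[\eta]|\le R\sqrt{2\beta}\,s(\xi,j)$ for all filters used in the deletion step.
\end{itemize}
Either $k=d$ or $k\ge m$, and $c\varepsilon^2m\ge\beta$ for large $C_1$ by \eqref{eq:beta}. By (F1)--(F3), each individual inequality in (E1) and (E3) thus fails with probability at most $2e^{-\beta}$.

For (E2), fix an orthonormal system satisfying (E1). Write a contrast as $\gamma[F]=\sum_c\gamma_cF(c)$. The weights $\gamma_c$ are supported on one class modulo $\ell$, and
\[
\sum_c\gamma_c=0,\qquad\sum_c|\gamma_c|\le2,\qquad\sum_c\gamma_c^2\le2/W .
\]
The error $\gamma[\hat F_p]-A\gamma[F_p]$ is the sum of three terms.

\emph{Shifts.} The first term is $-J^{-1}\sum_hA\sum_c\gamma_c\theta_{t_h(c)'}$. For each $c$ in the support, $t_h(c)'$ is uniform on the same class modulo $\ell$ in the second half of probe $h$. The $J$ summands are therefore centered, and they are independent. By (E1), $\|A\sum_c\gamma_c\theta_{t_h(c)'}\|\le2\Omega$. So (F4) bounds this term by $2\Omega\sqrt{2\beta/J}$.

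\emph{Arm indices.} The second term is
\[
\sum_{h,c}\frac{\gamma_c}{J}\Bigl(\sqrt{dk}\,\ip{\bb_{i(t)},\theta_t-\theta_{t'}}\,\be_{i(t)}-A(\theta_t-\theta_{t'})\Bigr),\qquad t=t_h(c).
\]
Given the shifts, the summands are independent and centered. Since $\|\theta_t-\theta_{t'}\|\le\Omega$, (E1) bounds their norms by $2\sqrt{2\beta k}\,\Omega|\gamma_c|/J$. So (F4) bounds this term by $6\beta\Omega\sqrt{k/(WJ)}$.

\emph{Noise.} Each of the $k$ coordinates of the third term is a weighted sum of noise variables. The squared weights, summed over all coordinates, total at most $4dk/(WJ)$. Applying (F1) to each coordinate bounds this term by $2R\sqrt{2\beta dk/(WJ)}$.

Since $k\le Wm$, the total error is at most $C\beta(1+\sigma)\sqrt{m/J}\max\{\Omega,\tau\}$, except with probability $2(k+2)e^{-\beta}$. By \eqref{eq:param} and \eqref{eq:beta}, this gives the bound in (E2) for large $C_1$.

A pass has at most $P^4$ contrasts and $P^4$ filters, and $P,k,G^2\le T$. So there are at most $T$ passes, each with at most $8T^5$ exceptional events of probability at most $2e^{-\beta}$. Hence (E1)--(E3) hold in every pass with probability at least $1-\delta$. We assume this from now on.

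\subsection{Correctness of Algorithm \ref{alg:ad}}
\emph{What one pass certifies.}
Put $y_t=\ip{u,A\theta_t}$ for $t\in[T]$, and $\phi(c)=\ip{u,A\psi(c)}$. On the window of the pass, $r_t=\sqrt{k/d}\,y_t+\eta_t$. By (E1),
\[
\osc_L(y)\le2\mu,\qquad|y_t-\phi(t\bmod L)|\le2\mu .
\]
Lemma \ref{lem:filter}(1) and (E3) show that $L$ is never deleted.

Suppose $q$ survives the pass. Let $c\in\Z_L$, and let $1\le j\le2W$ be smaller than the order of $q$ in $\Z_L$. Apply Lemma \ref{lem:filter}(2) with $p=L$ and the point mass $\xi$ at $c$. Together with (E3) and the deletion rule, it gives
\[
|\phi(c)-\phi(c+jq)|\le6(1+P/K)\mu+2R\sqrt{2\beta d/k}\;s(\xi,j).
\]
The choice of $k$ ensures $dW/k=\max\{W,d/m\}\le P+d$. The last term is therefore at most $CR\sqrt\beta\,(\sqrt{d/K}+\sqrt{P/K^3})$. Using $6\mu\le\varepsilon\tau/2$, \eqref{eq:param} and \eqref{eq:beta}, for large $C_1$ we obtain
\begin{equation}\label{eq:smooth}
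|\phi(c)-\phi(c+jq)|\le\varepsilon\tau .
\end{equation}

\emph{A round without progress.}
The successive values of $\gcd Q$ form a chain of divisors of $L$. Since $2^G>P$, some round starts and ends with the same value $\ell$. The output is a multiple of $\ell$ and divides $L$, so it suffices to show that $\Omega=\osc_\ell(\theta)\le\tau$. Suppose instead that $\Omega>\tau$.

Let $Q'$ be the set of survivors at the end of this round, and let $N$ be the largest order in $\Z_L$ of an element of $Q'$. Then $N\le L/\ell$, so the round has a pass for every power of two $W\le N$. For these $W$ define
\[
S_W=\max\{\|\gamma[\psi]\|:\gamma\text{ is a contrast of width $W$ with }p=L\}.
\]
Such contrasts exist, since $v$ can be a survivor of order $N$. We have $S_W\le\Omega$ and $S_1\ge\Omega-2\mu\ge(1-\varepsilon)\Omega$.

\emph{The chosen arm sees a large deviation.}
Consider the pass of width $W\le N$. For contrasts with $p=L$, (E1) gives $\|A\gamma[F_L]-A\gamma[\psi]\|\le4\mu\le\varepsilon\Omega$. By (E1) and (E2), the maximum found by the algorithm is thus at least $S_W-3\varepsilon\Omega$. By (E2) again, the chosen contrast satisfies
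\[
\ip{u,A\gamma[F_p]}\ge S_W-4\varepsilon\Omega .
\]
Its $p$ need not equal $L$. However, $\ell\mid p$, so the left side is an average of differences $y_s-y_t$ with $s\equiv t\pmod\ell$. Hence there exist $a,b\in\Z_L$, congruent modulo $\ell$, with
\begin{equation}\label{eq:witness}
\phi(a)-\phi(b)\ge S_W-5\varepsilon\Omega .
\end{equation}

\emph{The width doubles.}
Suppose $2W\le N$, and take $q\in Q'$ of order $N$. Then $\gamma'=(L,a,b,q)$ is a contrast of width $2W$. By \eqref{eq:smooth} and \eqref{eq:witness},
\[
\|A\gamma'[\psi]\|\ge\gamma'[\phi]\ge S_W-7\varepsilon\Omega .
\]
To use this, we include in (E1) the norm estimate for the vectors $\gamma'[\psi]$ of width $2W$ as well. These are at most $P^3$ further fixed vectors, and the count $8T^5$ above still holds. Then $\|A\gamma'[\psi]\|\le S_{2W}+\varepsilon\Omega$, so
\[
S_{2W}\ge S_W-8\varepsilon\Omega .
\]

\emph{Contradiction.}
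After at most $G-1$ doublings we reach $W\le N<2W$. In that pass, \eqref{eq:witness} gives $\phi(a)-\phi(b)\ge(1-8\varepsilon G)\Omega=\Omega/5$. In particular $a\ne b$. By Lemma \ref{lem:split}, $b-a$ is a sum of at most $\omega(L)\le G$ elements $jq$, where $q\in Q'$ and $j$ is smaller than the order of $q$. All these $j$ are below $2W$. So \eqref{eq:smooth} gives $\phi(a)-\phi(b)\le G\varepsilon\tau<\Omega/10$, a contradiction. \qed

\subsection{Lower bounds}
Consider a $(\tau,\delta)$-correct algorithm with budget $T$. By Appendix \ref{app:lower}, we may use arbitrary sequences. It suffices to bound $T$ below by each of the four terms separately.

\emph{One deviating phase.}
For $\theta=0$ and $L=1$, the only acceptable answer is $1$. This answer is unacceptable for $\theta'_t=2\tau\mathbf 1[t\equiv a\bmod P]\,\be_i$ with $L=P$. Taking $a=0$ in (F5) shows that $T\ge P$. Averaging (F5) over all $Pd$ pairs $(a,i)$ gives
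\[
\frac{2\tau^2T}{PdR^2}\ge\frac13\log\frac1\delta .
\]

\emph{Two close frequencies.}
Let $\theta_t=2\tau\cos(2\pi t/(P-1))\be_i$ with $L=P-1$, and $\theta'_t=2\tau\cos(2\pi t/P)\be_i$ with $L=P$. The only common divisor of the two lengths is $1$, and $\osc_1(\theta')\ge2\tau$. So no answer is acceptable for both. For $t\le T$,
\[
\|\theta_t-\theta'_t\|\le\kappa:=8\pi\tau T/P^2 .
\]
By (F5), $T\kappa^2\ge cR^2\log(1/\delta)$, that is, $T^3\ge cP^4R^2\log(1/\delta)/\tau^2$. For a non-adaptive algorithm, the law of the arms does not depend on $i$. Averaging (F5) over $i\in[d]$ then gives $T^3\ge cP^4dR^2\log(1/\delta)/\tau^2$.

\emph{Splicing.}
Suppose $\kappa\le\mu/2$. Let $\theta''$ equal $\theta$ up to time $T$ and $\theta'$ afterwards. It is within $\mu/2$ of $\theta'$ at all times, so $\osc_P(\theta'')\le\mu$. Also $\osc_1(\theta'')\ge2\tau$. Thus $(\theta,P-1)$ and $(\theta'',P)$ have no common acceptable answer, although they agree up to time $T$. This contradicts (F5). Hence $T>P^2\mu/(16\pi\tau)$. \qed

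\section{Proof of Theorem \ref{thm:eigen}}
\subsection{Upper bound}
By Lemma \ref{lem:transient}, $\|\theta_t-\psi_t\|\le a/(8\sqrt d)$ after the discarded samples. Since $L\mid n$,
\[
\frac1n\sum_{t\in\mathcal B_h}\alpha^{-t}r_t=u_h^\top v_\alpha+\frac1n\sum_{t\in\mathcal B_h}\alpha^{-t}\ip{u_h,\theta_t-\psi_t}+\frac1n\sum_{t\in\mathcal B_h}\alpha^{-t}\eta_t .
\]
The second term changes $Z(\alpha)$ by at most $a/8$. In the third, the real and imaginary parts of the weights have squared norms that are independent of $h$ and sum to $1/n$. By (F1), it changes $Z(\alpha)$ by at most $2R\sqrt{d/n}\le a/8$. Applying (F2) with accuracy $1/3$ to the real and imaginary parts of $v_\alpha$ gives
\[
\Bigl(\frac dm\sum_h|u_h^\top v_\alpha|^2\Bigr)^{1/2}\ge\frac23\|v_\alpha\| .
\]
By the choice of $m$, these bounds hold for all $L$ roots of unity with probability at least $1-\delta$. Then $Z(\alpha)\le a/4$ if $v_\alpha=0$, and $Z(\alpha)\ge5a/12$ if $\|v_\alpha\|\ge a$. This proves \eqref{eq:eig}. The sample bound follows from $n\le L+256dR^2/a^2$. \qed

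\subsection{Lower bound}
For the zero trajectory the output must be empty. We compare it with three systems having $\|v_1\|\ge a$, for which the output must contain $1$.

\emph{A constant state.}
Take $M=I$ and $\theta_0=a\be_i$. Averaging (F5) over $i$ gives $T\ge cdR^2\log(1/\delta)/a^2$.

\emph{A slow transient.}
Consider the Markov chain on $[d]$ that starts at $1$, moves up by one with probability $\Delta$, otherwise stays, and is absorbed at $d$. Let $\theta_t$ be $a$ times its distribution at time $t$, with the first $d-1$ coordinates multiplied by $e^{-d}$. This is a linear system with eigenvalues $1-\Delta$ and $1$. It has $v_1=a\be_d$ and $\|\theta_t\|\le a$. For $t\le(d-1)/(e^2\Delta)$, the probability of absorption is at most $\binom t{d-1}\Delta^{d-1}\le e^{1-d}$. Hence $\|\theta_t\|\le2ae^{1-d}$ at these times.

\emph{A flat part of the period.}
Suppose $L>d$. Let $k=\lfloor(d-1)/2\rfloor$ and $g(t)=da\sin^{2k}(\pi t/L)$. Its mean over a period is $da\binom{2k}k4^{-k}\ge da/(2k+1)\ge a$. Complete $g$ to a basis of the real trigonometric polynomials in $2\pi t/L$ of degree at most $k$, and scale the other $2k$ basis functions to be arbitrarily small. Let $\theta_t$ list the values of these functions, padded with zeros. The space is shift invariant, so this is a linear system with $M^L=I$. It has $\|v_1\|\ge a$ and $\|\theta_t\|\le2da$. Since $\pi/10<1/e$, it satisfies $\|\theta_t\|\le2dae^{2-d}$ for $t\le L/10$.

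Suppose that $T\le(d-1)/(e^2\Delta)$, or that $L>d$ and $T\le L/10$. For the corresponding system, the left side of (F5) is at most
\[
\Bigl(L+\frac d\Delta\Bigr)\frac{(2dae^{2-d})^2}{2R^2}\le2d^2e^{4-d}<\log2,
\]
which is a contradiction. Thus $T\ge cd/\Delta$ and $T\ge cL$; when $L\le d$, the second bound follows from the first. Since $\log(B/a)\le d$, the three bounds together prove the claim. \qed

\end{document}
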